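# A STRONGLY POLYNOMIAL BOUND FOR POLICY ITERATION WITH CUTTING WHEN INTERVENTIONS ARE FEW, WITH APPLICATIONS TO SWITCH-OVER MODELS AND GAMES

Claude

*Autonomous unpublished manuscript*

**Abstract.** In De Leve's Markov decision model a natural process runs until the controller intervenes. We consider models with $n$ states and $m$ possible interventions in which every policy reaches a terminal state. Suppose that every policy makes at most $\alpha$ interventions in expectation. We prove that De Leve's policy iteration method minimizes the total cost in $O(\alpha(m+n^2)\log(2n\alpha))$ iterations, however many transitions the natural process makes. Howard's method can need $2^{n/6}$ iterations when $\alpha=2$. For the average cost, with the terminal state as regeneration state, our bound has an extra factor $O(\log^2(2\alpha\kappa))$, where $\kappa$ is a ratio of expected regeneration times. Variants of the method remove $\kappa$ and solve turn-based stochastic games. For total costs and one controller, a further variant needs the bound $\alpha$ for only one optimal policy.

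## 0. INTRODUCTION

This paper concerns the policy iteration method of De Leve (1964), in the form given by De Leve and Tijms (1974). A controlled system is viewed there as a *natural process* interrupted by *interventions*. Besides the two operations of Howard (1960), each iteration contains a *cutting operation*, which is an optimal stopping problem for the natural process. De Leve and Tijms prove convergence of the average costs. Their main hypothesis is that a fixed regeneration state is reached after a bounded expected number of interventions. They give no bound on the number of iterations. We show that for finite models this hypothesis leads to a polynomial bound, and that no such bound holds for Howard's method.

The closest earlier results count transitions instead of interventions. Ye (2011) proved that Howard's method is strongly polynomial for a fixed discount factor. Hansen, Miltersen and Zwick (2013) sharpened the bound and extended it to turn-based games, and Scherrer (2016) sharpened it again. See also Graur, Sidford and Tu (2026) for faster exact algorithms. Feinberg and Huang (2013) and Akian and Gaubert (2013) treated average costs when a fixed state is reached in a bounded expected number of transitions. In general Howard's method is exponential, as Fearnley (2010) showed by building on Friedmann (2009). It is not polynomial even for deterministic models (Zhong and Ye (2026)), although the simplex method is strongly polynomial for these (Post and Ye (2015)). The linear programming method of Tardos (1986) removes the dependence on the costs, but not on the transition probabilities.

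The two counts can be far apart. A lightly loaded buffer makes exponentially many transitions before it is full, and a fine discretization of a diffusion makes many transitions between two control actions. Ye's argument eliminates a decision once its reduced cost exceeds the current error. This gives no bound here, because a decision with a minute reduced cost may be repeated often enough to cause the whole error. Treating each stretch of the natural process as a single decision does not help directly either, since there are exponentially many stopping sets.

Our main tool, Theorem 1.1, says that the distances from any fixed vector to the values of the policies with few interventions have only polynomially many orders of magnitude. Any sequence of such values that converges geometrically must therefore reach its limit in polynomially many steps. Combining geometric decrease with a count of scales is an established device, cf. Radzik (1992). The new point is that the count can be made for an arbitrary natural process.

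All results concern finite models in which every policy reaches a terminal state. In chapter 1 we analyse the unmodified method. If every policy makes at most $\alpha$ interventions in expectation, it needs $O(\alpha(m+n^2)\log(2n\alpha))$ iterations for total costs (section 1.5). Thus Ye's theorem survives when one decision in every state is left undiscounted, provided that the cutting operation is used. For average costs the bound is multiplied by $O(\log^2(2\alpha\kappa))$, with $\kappa$ defined in (1.1) (section 1.6).

Chapter 2 gives applications and variants. Section 2.1 derives $\alpha$ from a lower bound on the switch-over costs. Section 2.2 gives a total-cost algorithm that needs the bound $\alpha$ for one optimal policy only. It follows that a discounted decision problem is solvable in strongly polynomial time, for any discount factor, if some optimal policy changes its action polynomially often in expectation. Section 2.3 treats games and removes $\kappa$, assuming the bound $\alpha$ for all policies. Section 2.4 proves the exponential lower bound for Howard's method with $\alpha=2$. The appendix collects the standard facts that we use.

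Logarithms have base 2. Inequalities between vectors hold componentwise, and $\|\cdot\|$ is the maximum norm or the matrix norm it induces. The letters $\alpha$ and $\beta$ denote positive integers. We call an algorithm *strongly polynomial with parameter* $\alpha$ if it uses a number of arithmetic operations and comparisons polynomial in $n,m,\alpha$, and if for rational data its numbers have length polynomial in $\alpha$ and the input length.

## 1. MODEL AND METHOD

### 1.1. *The elements of the model.*

There is a set $X$ of $n$ states and an additional terminal state $\partial$. Functions on $X$ are taken to vanish at $\partial$. Each $x\in X$ has a finite non-empty set of decisions. Decision $d$ has a real cost $c(x,d)$, a duration $\tau(x,d)\ge0$ and a substochastic row $p(x,d)$ of transition probabilities on $X$. The missing mass goes to $\partial$.

At most one decision in each state is designated as the *null-decision*, written $d=0$. All others are *interventions*. Let $A_0$ be the set of states without a null-decision. The *natural process* is the Markov chain that follows the null-decisions until it enters $A_0\cup\{\partial\}$. Let $m$ be the number of pairs $(x,d)$ with $d\neq0$, and put
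$$N=m+n\,|X\setminus A_0|\le m+n^2 .$$

A *policy* $z$ selects one decision $z(x)$ in each state. The following is assumed throughout.

ASSUMPTION 1. *Under every policy and from every state, $\partial$ is reached with probability* 1.

No bound is placed on the number of transitions required. A discounted model is included by moving to $\partial$ with a fixed probability at every step.

Let $v_z(x)$, $t_z(x)$ and $a_z(x)$ be the expected cost, time and number of interventions until $\partial$ is reached from $x$ under $z$. Policy $z$ is called *$\alpha$-bounded* if $\|a_z\|\le\alpha$. It is *optimal* if $v_z=v_*$, where $v_*=\min_z v_z$. An optimal policy exists by Theorem A.1.

For the average cost criterion the system restarts in a fixed state $o\in X$ whenever it reaches $\partial$. For this criterion we also make

ASSUMPTION 2. *For every policy, $t_z(o)>0$.*

The long-run average cost of $z$ is then $g(z)=v_z(o)/t_z(o)$. Put
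$$g^*=\min_z g(z),\qquad \kappa=\frac{\max_z\|t_z\|}{\min_z t_z(o)} . \tag{1.1}$$

REMARK 1.1. Consider a finite-state model satisfying assumptions 9 and 10 of De Leve and Tijms (1974). Split its regeneration state into an arrival copy $\partial$ and a departure copy $o$. Then every policy is $\alpha$-bounded, with their constant $\alpha$ rounded up.

### 1.2. *The policy iteration method.*

Given $v\in\mathbb R^X$, consider the model in which the first intervention ends the process, at cost $c(x,d)+p(x,d)v$. This is an optimal stopping problem for the natural process. Its value $w=Uv$ is the unique solution of
$$w(x)=\min\Big\{c(x,0)+p(x,0)w,\ \min_{d\ne0}\,[c(x,d)+p(x,d)v]\Big\}, \tag{1.2}$$
where decisions that do not exist are omitted. A policy attaining the minimum in every state is called *greedy for* $v$. Computing the inner minimum is the policy improvement operation, and solving (1.2) is the cutting operation. The latter takes at most $n+1$ linear systems (Theorem A.2).

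The cost of policy $z$ in this stopping problem is
$$U_zv=r_z+Q_zv .$$
Here $r_z(x)$ is the expected cost up to and including the first intervention, or up to $\partial$ if there is none. The entry $Q_z(x,y)$ is the probability that an intervention is made and that the first one leads to $y\in X$. We have $U_zv_z=v_z$ and $Uv=\min_zU_zv$. The minimum is attained by every greedy policy.

METHOD FOR TOTAL COSTS. Start from any policy $z_0$. Given $z_k$, compute $v_{z_k}$ and let $z_{k+1}$ be greedy for it.

A superscript $g$ will mean that the costs $c$ are replaced by $c-g\tau$. Thus $v_z^g=v_z-gt_z$.

METHOD FOR AVERAGE COSTS. Start from any policy $z_0$. Given $z_k$, compute $g_k=g(z_k)$ and the relative values $u_k=v_{z_k}^{g_k}$. Let $z_{k+1}$ be greedy for $u_k$ under the costs $c-g_k\tau$.

REMARK 1.2. The second method is that of section 1.4 of De Leve and Tijms (1974), with two differences of presentation. First, their $k$- and $t$-functions subtract a potential of the natural process from the relative values. This changes no comparison between decisions. Second, they permit stopping only where $z_k$ intervenes or where the inner minimum in (1.2) is below $u_k$. The restricted stopping problem has value at most $u_k$, so its value also solves (1.2). Our bounds hold for any rule for breaking ties.

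### 1.3. *Basic tools.*

LEMMA 1.1. (a) *If $z$ is $\alpha$-bounded, then $\|Q_z^{2\alpha}\|\le\frac12$ and $\|\sum_{j\ge0}Q_z^j\|\le2\alpha$. If all policies are $\alpha$-bounded, every product of $2\alpha$ matrices of the form $Q_z$ has norm at most $\frac12$.*

(b) *If $z'$ is greedy for $v_z$, then $v_{z'}\le Uv_z\le v_z$.*

(c) *$Uv=v$ if and only if $v=v_*$.*

PROOF. (a) A row sum of $Q_z^j$ is at most the probability of $j$ or more interventions. These probabilities decrease in $j$, and their sum over $j\ge1$ is at most $\alpha$. This gives the first two bounds. For a product, use the strategy that passes to the next policy after each intervention. By Theorem A.1 it also makes at most $\alpha$ interventions in expectation.

(b) We have $U_{z'}v_z=Uv_z\le U_zv_z=v_z$. Hence $U_{z'}^jv_z$ decreases in $j$. Its limit is $v_{z'}$.

(c) With $w=v$, equation (1.2) is the optimality equation (A.1). ∎

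The next theorem is proved in section 1.4. No sign condition is imposed on $v_z-u$, which will be needed for games.

THEOREM 1.1. *For every $u\in\mathbb R^X$ there is a set $\Lambda$ of at most $N$ non-negative numbers with the following property. For every $\beta$ and every $\beta$-bounded policy $z$ there is a $\lambda\in\Lambda$ such that*
$$\tfrac12\lambda\le\|v_z-u\|\le3n^2\beta\,\lambda . \tag{1.3}$$

COROLLARY 1.1. *Consider a sequence of $\beta$-bounded policies $z$ for which the distances $\|v_z-u\|$ are positive, and each is at most half the preceding one. The sequence has at most $N\log(12n^2\beta)$ terms.*

PROOF. Each interval $[\lambda/2,\,3n^2\beta\lambda]$ contains at most $1+\log(6n^2\beta)$ of the distances. ∎

### 1.4. *Proof of Theorem 1.1.*

We divide the paths of the natural process into legs. There will be few kinds of legs over all policies, and few legs on a path. The legs are defined by escape probabilities, which are also used to separate time scales in the theory of metastability, cf. Bovier, Eckhoff, Gayrard and Klein (2002).

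Let $x\in X\setminus A_0$. For each of the $n$ states $y\ne x$ of $X\cup\{\partial\}$, let

$e(x,y)$ = the probability that the natural process started in $x$ visits $y$ before it returns to $x$.

These numbers do not depend on a policy. Now fix a $\beta$-bounded policy $z$. Let $S$ consist of $\partial$ and the states in which $z$ intervenes. For $x\notin S$ define
$$\rho(x)=\max_{y\in S}e(x,y),\qquad B(x)=\{x\}\cup\{y\ne x\mid e(x,y)>\rho(x)\}.$$
By assumption 1, $\rho(x)>0$. By construction $B(x)$ is disjoint from $S$. Since $\rho(x)$ is one of the numbers $e(x,y)$, at most $n$ different sets $B(x)$ occur for a given $x$ as $z$ runs through all policies.

For the natural process started in $x$ we have
$$\Pr\{S\text{ is entered before the return to }x\}\ge\rho(x), \tag{1.4}$$
$$\Pr\{B(x)\text{ is left before the return to }x\}\le\sum_{y\notin B(x)}e(x,y)\le n\rho(x). \tag{1.5}$$

Call the motion of the natural process from a state outside $S$ until its entry into $S$ a *run*. Divide a run into *legs*: a leg that begins in $x$ ends at the first state outside $B(x)$, and the next leg begins there unless that state is in $S$. Since the sets $B(x)$ avoid $S$, the last leg ends exactly when the run ends.

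Fix $x\notin S$. By (1.4), the expected number of visits to $x$ during a run is at most $1/\rho(x)$. Every leg that begins in $x$ contains a last visit to $x$, after which the process leaves $B(x)$ before returning to $x$. By (1.5) and the Markov property, the expected number of such visits is at most $n\rho(x)/\rho(x)=n$. Summing over $x$, a run has at most $n^2$ legs in expectation, whatever its initial state.

Under $z$ the expected number of runs is at most $\beta+1$. Hence the expected total number of legs and interventions is at most
$$n^2(\beta+1)+\beta\le3n^2\beta . \tag{1.6}$$

Call a leg or an intervention a *move*. The *kind* of a move is the pair $(x,B(x))$ or $(x,d)$. Over all policies there are at most $N$ kinds. For a move beginning in $x$, let $C$ be its expected cost and $Y$ its final state, and put
$$\varphi=C+Eu(Y)-u(x).$$
This number depends only on $u$ and on the kind of the move. Let $\Lambda$ be the set of all numbers $|\varphi|$.

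Policy $z$ has one kind of move in each state $x$. Write $\varphi_z(x)$ for the corresponding number and let $\lambda=\|\varphi_z\|\in\Lambda$. Since $v_z(x)=C+Ev_z(Y)$, the function $f=v_z-u$ satisfies
$$f(x)=\varphi_z(x)+Ef(Y).$$
This gives $\lambda\le2\|f\|$. Iterating the same relation shows that $f(x)$ is the expected sum of $\varphi_z$ over all moves. By (1.6), $\|f\|\le3n^2\beta\lambda$. ∎

### 1.5. *Convergence results for the total cost.*

THEOREM 1.2. *Suppose that some optimal policy is $\alpha$-bounded, and that the policies generated by the method for total costs are $\beta$-bounded. Then $z_k$ is optimal for some*
$$k\le2\alpha N\log(12n^2\beta).$$
*In particular, if all policies are $\alpha$-bounded, the method is strongly polynomial with parameter $\alpha$.*

PROOF. Let $z^*$ be optimal and $\alpha$-bounded. By Lemma 1.1(b),
$$0\le v_{z_{k+1}}-v_*\le U_{z^*}v_{z_k}-v_*=Q_{z^*}(v_{z_k}-v_*).$$
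By Lemma 1.1(a), the distance $\|v_{z_k}-v_*\|$ is at least halved in $2\alpha$ iterations. Apply Corollary 1.1 with $u=v_*$ to $z_0,z_{2\alpha},z_{4\alpha},\dots$.

Optimality is recognized by Lemma 1.1(c). Each iteration solves at most $n+2$ linear systems and passes only a policy to the next iteration, so all numbers have polynomial length. ∎

REMARK 1.3. Without null-decisions the method is Howard's and $N=m$. For a discount factor $\gamma$ we may take $\alpha=\beta=\lceil1/(1-\gamma)\rceil$, which gives the order of the bound of Hansen, Miltersen and Zwick (2013). The same special case, with the exponential examples for Howard's method, shows that some restriction on the number of interventions is necessary.

### 1.6. *Convergence results for the average cost.*

Here the preceding contraction argument fails. A small decrease of $g_k$ can raise the relative values greatly in states with a long regeneration time. We show instead that a block of iterations acts like an approximate Newton step for $g^*$. For the connection between policy iteration and Newton's method in one variable, see Madani (2002). The product estimate below is in the spirit of Radzik (1992).

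THEOREM 1.3. *Let assumption 2 hold. Suppose that for every $g\in[g^*,g_0]$ some $\alpha$-bounded policy is optimal for the costs $c-g\tau$, and that the policies generated by the method for average costs are $\beta$-bounded. Put $\ell=\lceil\log(16\alpha\kappa)\rceil$. Then $g_k=g^*$ and $u_k=v_*^{g^*}$ for some*
$$k\le50\,\alpha\,\ell^2N\log(12n^2\beta).$$
*The two conditions on policies hold with $\beta=\alpha$ if all policies are $\alpha$-bounded.*

PROOF. Replace $c$ by $c-g^*\tau$, and choose the unit of time so that $\max_z\|t_z\|=1$. The generated policies do not change. Now $g^*=0$, $v_*(o)=0$ and $t_z(o)\ge1/\kappa$ for all $z$.

Write $v_k=v_{z_k}$ and $\delta_k=\|v_k-v_*\|$. By Lemma 1.1(b), for every policy $y$,
$$v_{k+1}^{g_k}\le U_y^{g_k}v_k^{g_k}. \tag{1.7}$$
Taking $y=z_k$ and evaluating at $o$ gives $g_{k+1}\le g_k$. Also $0\le g_k\le\kappa\delta_k$.

Next take $y=z^*$, an $\alpha$-bounded optimal policy for $g=0$. Since $g_k\ge0$ and $t_{z_{k+1}}\le1$, we obtain $v_{k+1}-v_*\le Q_{z^*}(v_k-v_*)+g_k$. Therefore
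$$\delta_{k+j}\le\|Q_{z^*}^j\|\,\delta_k+2\alpha g_k\qquad\text{for all }k,j\ge0. \tag{1.8}$$

Put $R=16\alpha\kappa$ and $J=4\alpha\ell$. Then $\|Q_y^J\|\le R^{-2}$ for every $\alpha$-bounded $y$. We shall prove that
$$\delta_{k+(12\ell+2)J}\le\tfrac12\delta_k\qquad\text{whenever }\delta_k>0. \tag{1.9}$$
As $\ell\ge4$, we have $(12\ell+2)J\le50\alpha\ell^2$. So the theorem follows from (1.9) and Corollary 1.1.

Fix $k$ and scale the costs so that $\delta_k=1$. By (1.8),
$$g_l\le\kappa\quad\text{and}\quad\delta_l\le3\alpha\kappa\qquad\text{for all }l\ge k. \tag{1.10}$$
Define $h(g)=-v_*^g(o)=\max_z\{gt_z(o)-v_z(o)\}$. Then
$$g/\kappa\le h(g)\le g\qquad\text{for }g\ge0. \tag{1.11}$$

*Step 1: one block of $J$ iterations.* Let $l\ge k$ satisfy $g_l\ge1/(8\alpha)$, and put $D=g_l-g_{l+J}$. We claim that
$$D\ge\tfrac34h(g_l),\qquad h(g)\ge\tfrac34h(g_l)\,\frac{g-g_l}{D}\quad\text{for }g\ge g_l . \tag{1.12}$$

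Let $y$ be $\alpha$-bounded and optimal for the costs $c-g_l\tau$. For $0\le i\le J$ define
$$H_i(g)=-\big[(U_y^g)^{J-i}\,v_{l+i}^g\big](o).$$
This is $g$ times the expected time, minus the expected cost, of the strategy that follows $y$ for $J-i$ interventions and $z_{l+i}$ afterwards. By Theorem A.1, $H_i\le h$, and $H_i$ is affine with a slope $\sigma_i\in[0,1]$. Put $b_i=H_i(g_{l+i})$. Then $b_J=0$, and (1.7) gives
$$H_{i+1}(g_{l+i})\ge b_i\qquad\text{for }0\le i<J. \tag{1.13}$$

We have $0\le v_l^{g_l}-v_*^{g_l}\le\delta_l+g_l\le R/4$ by (1.10), and $h(g_l)\ge2/R$ by (1.11). Hence
$$b_0=h(g_l)-\big[Q_y^J(v_l^{g_l}-v_*^{g_l})\big](o)\ge h(g_l)-\frac1{4R}\ge\tfrac34h(g_l).$$

Let $I$ be the first index with $b_I\le0$. By (1.13), $b_i-b_{i+1}\le\sigma_{i+1}(g_{l+i}-g_{l+i+1})$. Summing over $i<I$, we find an $i<I$ with
$$\sigma_{i+1}D\ge\tfrac34h(g_l).$$
As $\sigma_{i+1}\le1$, the first part of (1.12) follows. For this $i$ we have $H_{i+1}(g_{l+i})\ge b_i>0$ and $g_{l+i}\le g_l$. So $h(g)\ge H_{i+1}(g)\ge\sigma_{i+1}(g-g_l)$ for $g\ge g_l$. This is the second part.

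*Step 2: successive blocks.* Write $G_w=g_{k+wJ}$, $h_w=h(G_w)$ and $D_w=G_w-G_{w+1}$. Let $W=12\ell+1$, and suppose that $G_W\ge1/(8\alpha)$. Then step 1 applies to all blocks $w\le W$. By (1.10)–(1.12), the numbers $h_w$ and $D_w$ lie in $[1/R,R]$ for $w\le W$.

For $2\le w\le W$, take $g=G_{w-2}$ in (1.12). This yields
$$\frac{h_w}{h_{w-2}}\le\frac43\,\frac{D_w}{D_{w-1}+D_{w-2}}\le\frac23\,\frac{D_w}{\sqrt{D_{w-1}D_{w-2}}} .$$
In other words, the numbers
$$\Phi_w=\frac{h_wh_{w-1}}{D_w\sqrt{D_{w-1}}}$$
satisfy $\Phi_w\le\frac23\Phi_{w-1}$. They lie in $[R^{-7/2},R^{7/2}]$, so $(2/3)^{12\ell}\ge R^{-7}$. This is impossible, because $(3/2)^{12}>2^7$ and $2^\ell\ge R$.

Hence $G_W<1/(8\alpha)$. One further block gives, by (1.8) and (1.10),
$$\delta_{k+(W+1)J}\le3\alpha\kappa R^{-2}+\tfrac14\le\tfrac12 .$$
This proves (1.9). ∎

REMARK 1.4. For rational data, $\log\kappa$ is polynomial in the input length by Cramer's rule. So if all policies are $\alpha$-bounded, the unmodified method runs in time polynomial in $\alpha$ and the input length. We have not determined whether $\kappa$ can be omitted from Theorem 1.3. Theorem 2.4 avoids it by changing the algorithm.

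## 2. APPLICATIONS AND VARIANTS

### 2.1. *Systems with switch-over costs.*

All policies are $\lceil1/q\rceil$-bounded if every intervention leads to $\partial$ with probability at least $q$. This covers repair and clearing models in which an intervention renews the system with probability at least $q$, whatever the deterioration or input process.

In a queue with several service modes a poor policy may switch very often. Switch-over costs keep the method away from such policies.

THEOREM 2.1. *Suppose that all costs are non-negative and that every intervention costs at least $K>0$. Then Theorem 1.2 applies with $\alpha=\beta=1+\lfloor\|v_{z_0}\|/K\rfloor$. Under assumption 2, Theorem 1.3 applies with $\alpha=\beta=1+\lfloor(1+\kappa)\|v_{z_0}\|/K\rfloor$.*

PROOF. For every policy, $Ka_z\le v_z$. For total costs, both the generated and the optimal policies satisfy $v_z\le v_{z_0}$.

For average costs let $T=\max_z\|t_z\|$, so that $g_0T\le\kappa\|v_{z_0}\|$. If $y$ is optimal for $c-g\tau$ with $0\le g\le g_0$, then $v_y\le v_{z_0}^g+gT\le v_{z_0}+g_0T$. By (1.7) with $y=z_k$, we have $u_{k+1}\le u_k+(g_k-g_{k+1})T$. Therefore
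$$v_{z_k}\le u_k+g_kT\le u_0+g_0T\le v_{z_0}+g_0T .\qquad ∎$$

### 2.2. *An algorithm that needs only one optimal policy with few interventions.*

THEOREM 2.2. *There is an algorithm for the total cost problem that is strongly polynomial with parameter $\alpha$ whenever some optimal policy is $\alpha$-bounded. The number $\alpha$ need not be known.*

PROOF. First let $\alpha$ be given, and put $\eta=1/(16\alpha^2)$. A *phase* starts from a policy $z$ with value $v=v_z$ and computes $\rho=\|v-Uv\|$. If $\rho=0$, then $z$ is optimal. Otherwise put $\Delta=2\alpha\rho$ and form an auxiliary model. Its null-decisions are unchanged. Intervention $d$ in state $x$ gets the transition row $(1-\eta)p(x,d)$ and the cost
$$c(x,d)+\eta\,[\,p(x,d)v+\Delta\,].$$
All policies of this model are $16\alpha^2$-bounded. Compute an optimal policy $z'$ for it by Theorem 1.2, and start the next phase from $z'$.

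We claim that in the original model
$$\|a_{z'}\|\le4\alpha,\qquad\|v_{z'}-v_*\|\le\tfrac12\|v-v_*\|. \tag{2.1}$$
Let $z^*$ be optimal and $\alpha$-bounded. From $v_*\le Uv\le v$ and $v-v_*\le\rho+Q_{z^*}(v-v_*)$ we get
$$\rho\le\|v-v_*\|\le\Delta .$$

The reduced costs $\hat c(x,d)=c(x,d)+p(x,d)v_*-v_*(x)$ are non-negative, and they vanish on the decisions of $z^*$. Form the same expression, still with $v_*$, in the auxiliary model. It is unchanged for null-decisions. For interventions it is larger by an amount between $\eta\Delta$ and $2\eta\Delta$.

For a policy $y$ in the auxiliary model, let $\tilde v_y$ be its value, $\tilde a_y$ its expected number of interventions, and $\tilde c_y\ge0$ its expected sum of $\hat c$. By telescoping,
$$\tilde c_{z'}+\eta\Delta\,\tilde a_{z'}\le\tilde v_{z'}-v_*\le\tilde v_{z^*}-v_*\le2\eta\Delta\alpha .$$
Hence $\tilde a_{z'}\le2\alpha$ and $\tilde c_{z'}\le2\eta\Delta\alpha=\rho/4$.

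The auxiliary process is the original one, killed with probability $\eta$ after each intervention. Under $z'$ it is killed with probability $\eta\tilde a_{z'}\le\frac12$. Splitting the original process at the killing time gives
$$\|a_{z'}\|\le2\alpha+\tfrac12\|a_{z'}\|,\qquad\|v_{z'}-v_*\|\le\tfrac14\rho+\tfrac12\|v_{z'}-v_*\|.$$
This proves (2.1).

By Corollary 1.1, an optimal policy is produced within $1+N\log(48n^2\alpha)$ phases. Only a policy passes from one phase to the next, so the numbers have polynomial length. If $\alpha$ is unknown, try $\alpha=1,2,4,\dots$, each for the stated number of phases. The test $\rho=0$ is valid for every trial. ∎

The designation of null-decisions is at our disposal. Taking "repeat the last action" as the null-decision gives a statement about ordinary Markov decision problems.

COROLLARY 2.1. *Consider a total cost problem satisfying assumption 1, for instance a discounted one, with $n$ states and with actions labelled from a set of size $L$. Suppose that under some optimal policy the expected number of changes of action before termination is at most $\alpha$ from every state. Then an optimal policy can be computed in a number of arithmetic operations polynomial in $n$, $L$ and $\alpha$.*

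PROOF. Use the states $(x,a)$, where $a$ is the label last used. Using $a$ again, when it is available, is the null-decision. Using another action is an intervention. By Theorem A.1 the new model satisfies assumption 1, and its optimal value at $(x,a)$ is $v_*(x)$. It has an $(\alpha+1)$-bounded optimal policy. Apply Theorem 2.2 and read off an optimal policy from (A.1). ∎

### 2.3. *Turn-based stochastic games.*

Let each state belong to a minimizer or a maximizer. A policy is now a pair $z=(\sigma,\omega)$ of stationary strategies, and $a_z$ counts the interventions of both players. Let $v_*$ be the value of the total cost game. Define $U$ by (1.2), with both minima replaced by maxima in the states of the maximizer. Then $Uv$ is the value of a stopping game, a greedy pair is optimal in that game, and Lemma 1.1(a),(c) remain valid.

THEOREM 2.3. *Let $\alpha$ be given, and suppose that all pairs are $\alpha$-bounded. The value and optimal strategies of the total cost game can be computed by an algorithm that is strongly polynomial with parameter $\alpha$. It uses $O(\alpha N\log(2\alpha)\log(2n\alpha))$ cutting operations.*

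PROOF. Let $(\sigma,\omega)$ be greedy for $v$, and let $(\sigma^*,\omega^*)$ be greedy for $v_*$. The saddle point inequalities of the two stopping games give
$$Q_{(\sigma,\omega^*)}(v-v_*)\le Uv-v_*\le Q_{(\sigma^*,\omega)}(v-v_*).$$
So $U$ does not increase the distance to $v_*$. Iterating the two inequalities and using Lemma 1.1(a), we see that $U^{2\alpha}$ at least halves it.

A *round* starts from a pair $z$ and stops if $Uv_z=v_z$. Otherwise it computes $w=U^jv_z$ with $j=2\alpha\lceil\log(10\alpha)\rceil$, and returns a pair $z'$ greedy for $w$. Since $v_{z'}-w=\sum_{i\ge0}Q_{z'}^i(Uw-w)$,
$$\|v_{z'}-v_*\|\le(4\alpha+1)\|w-v_*\|\le\tfrac12\|v_z-v_*\|.$$
Corollary 1.1 does not refer to who chooses the decisions. It shows that $v_z=v_*$ after at most $N\log(12n^2\alpha)$ rounds. Optimal strategies are then read off from (A.1).

Each cutting operation takes at most $(n+1)^2$ linear systems by Theorem A.2. Within a round, $w$ arises from $j$ affine maps with coefficients of polynomial length. Only a pair of strategies passes to the next round. ∎

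THEOREM 2.4. *Let assumption 2 hold, let $\alpha$ be given, and suppose that all pairs are $\alpha$-bounded. A saddle point of $g(\sigma,\omega)$ can be computed by an algorithm that is strongly polynomial with parameter $\alpha$, independently of $\kappa$. With one controller this yields a policy of minimal average cost.*

PROOF. The function $g\mapsto v_*^g(o)$ is a min-max of finitely many strictly decreasing affine functions. It is therefore strictly decreasing and has a unique zero $g^*$. If $(\sigma,\omega)$ is optimal for the costs $c-g^*\tau$, then
$$g(\sigma,\omega')\le g^*\le g(\sigma',\omega)\qquad\text{for all }\sigma',\omega'.$$

We find such a pair by the parametric method of Megiddo (1979). The algorithm of Theorem 2.3 uses the costs only by comparing linear combinations of them, with coefficients computed from the transition probabilities. Run it for the costs $c-g^*\tau$, keeping these combinations as affine functions of the unknown $g^*$.

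A comparison either does not involve $g^*$, or asks for the sign of $g^*-g'$ for a known number $g'$ of polynomial length. This is the sign of $v_*^{g'}(o)$, which one ordinary run of the algorithm provides. The total number of operations is thus of the order of the square of that in Theorem 2.3. ∎

### 2.4. *An exponential lower bound for the method without cutting.*

Howard's method replaces $z$ by a policy that minimizes the test quantity $c(x,d)+p(x,d)v_z$ over all decisions in every state.

THEOREM 2.5. *For every $r\ge1$ there is a total cost model with $n=6r$ states, $O(r^2)$ decisions and rational data of polynomial length, in which every intervention leads to $\partial$ with probability $\frac12$, and on which Howard's method needs at least $2^r$ iterations from a suitable initial policy.*

All policies of this model are 2-bounded. By Theorem 1.2, De Leve's method needs $O(n^2\log n)$ iterations on it.

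As in Friedmann (2009) and Fearnley (2010), we build a binary counter in which a slow decision is postponed by a stream of small improvements. To do this with heavily discounted interventions, we encode each bit as the difference between the values of two states.

A *network* has gates $1,\dots,L$ with outputs $s=(s_1,\dots,s_L)\in\{0,1\}^L$. Gate $i$ is *on* if $s_i=1$. It has an *input* $f_i$, which is an affine function of $s_1,\dots,s_{i-1}$. It also has a non-empty list of *pointers*, which are affine functions of all of $s$. All coefficients have absolute value at most 2.

A *history with margin* $\zeta\in(0,1]$ is a sequence $s(0),s(1),\dots$, together with initial pointers $\pi_i(-1)$, that satisfies the following conditions.

(i) At each $s(t)$ all inputs equal $\pm1$ and all pointers have values in $[-1,1]$.

(ii) At $s(t)$, one pointer $\pi_i(t)$ of gate $i$ exceeds its other pointers by at least $\zeta$.

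(iii) Gate $i$ is on at time $t+1$ if and only if $f_i(s(t))=1$ and, in addition, either $s_i(t)=1$ or $\pi_i(t)=\pi_i(t-1)$.

LEMMA 2.1. *For every network and every $\zeta$ there is a model with two states $x_i^+,x_i^-$ for each gate, with the following properties. The interventions in $x_i^\pm$ correspond to the pointers of gate $i$, and each leads to $\partial$ with probability $\frac12$. Given a history with margin $\zeta$, let $z_t$ choose in $x_i^\pm$ the null-decision if $s_i(t)=1$, and $\pi_i(t-1)$ otherwise. Then Howard's method leads from $z_t$ to $z_{t+1}$, without ties.*

PROOF. Put $\theta_i=(16L)^{-i}$, $\mu=(16L)^{-L-1}$ and $\varepsilon=\mu\zeta$. Let $\phi(s)=\phi_0+\sum_j\phi_js_j$ be affine, with $|\phi_j|\le\theta_j/(4L)$ for $j\ge1$. The *transition* $\phi$ has cost $\phi_0$. It leads to $x_j^\pm$ with probability $1/(4L)\pm\phi_j/\theta_j$, and to $\partial$ with probability $\frac12$.

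In both $x_i^+$ and $x_i^-$, the intervention for pointer $\pi$ is the transition $-\mu\pi$. The null-decision stays in place at no cost with probability $1-\varepsilon$. With probability $\varepsilon$ it makes the transition $-2\theta_if_i$ in $x_i^-$, and the transition $\theta_i-2\theta_if_i$ in $x_i^+$. The bounds on $\phi_j$ hold because $f_i$ involves only gates $j<i$. Assumption 1 clearly holds.

Let $v=v_{z_t}$ and $s=s(t)$. Once the waiting is over, the two states of a gate make transitions with the same probabilities. Their costs differ by $\theta_j$ if the gate is on, and are equal otherwise. Hence
$$v(x_j^+)-v(x_j^-)=\theta_js_j\qquad\text{for all }j .$$
It follows that the cost of a transition $\phi$ plus the expected next value is $\bar v+\phi(s)$, where $\bar v=\sum_xv(x)/(4L)$.

Fix $x=x_i^\pm$. Intervention $\pi$ has the test quantity $\bar v-\mu\pi(s)$, which lies within $\mu$ of $\bar v$. The null-decision has the test quantity $(1-\varepsilon)v(x)+\varepsilon(\bar v+b)$. Here $\theta_i\le|b|\le3\theta_i$, and $b<0$ exactly when $f_i(s)=1$. Note that $\mu<\theta_i$.

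If $s_i=1$, then $v(x)=\bar v+b$. So the null-decision is kept when $f_i(s)=1$, and is replaced by $\pi_i(t)$ otherwise.

If $s_i=0$, the test quantity of the null-decision differs from $v(x)$ by less than $\varepsilon$. It is below $v(x)$ when $f_i(s)=1$ and above it otherwise. When $\pi_i(t)\ne\pi_i(t-1)$, intervention $\pi_i(t)$ improves on $v(x)$ by at least $\mu\zeta=\varepsilon$, and is chosen. When $\pi_i(t)=\pi_i(t-1)$, the null-decision is chosen if $f_i(s)=1$, and $\pi_i(t)$ is kept otherwise. This is rule (iii). ∎

PROOF OF THEOREM 2.5. Take $2r$ *counter gates* $(k,e)$, ordered by level $k=r-1,\dots,0$, with $e\in\{0,1\}$. Put
$$b_k=s_{k,0}+s_{k,1},\qquad b_r=0,\qquad M_{k,1}=b_{k+1},\qquad M_{k,0}=1-b_{k+1}.$$
Gate $(k,e)$ has input $2M_{k,e}-1$. Thus its input is positive when $b_{k+1}=e$.

After these come $r$ *delay gates* with outputs $y_1,\dots,y_r$. Put $y_0=b_0$. Delay gate $j$ has input $2y_{j-1}-1$ and the single pointer 0, so that $y_j(t+1)=y_{j-1}(t)$.

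A counter gate of level $k$ has three types of pointers:

- the *alarms* $s_{l,e}-M_{l,e}$, one for every counter gate $(l,e)$;
- the *clocks* $\pm2^{-j}(y_{j-1}-y_j)$, for $1\le j\le k+1$;
- the constant $\zeta=2^{-r-1}$.

An alarm is *active* if its value is 1, that is, if its gate is on with a negative input. In the history below, every $b_k$ is 0 or 1 and at most one alarm is active. Conditions (i) and (ii) then hold. The largest pointer is the active alarm if there is one. Otherwise it is the positive clock of smallest index, and failing that the constant.

Call $t$ a *checkpoint* if no alarm is active, $y_1(t)\ne y_0(t)$, and $\pi_i(t)\ne\pi_i(t-1)$ for all counter gates. Start with all counter gates off, their initial pointers equal to the constant, and $y_1=\dots=y_r=1$. Then 0 is a checkpoint. A later time without an active alarm is a checkpoint if $b_0$ has just changed. Indeed, the clock of index 1 that is now positive could not be positive with the former value of $b_0$.

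Let $t$ be a checkpoint, and suppose that $k<r$ is the lowest level with $b_k=0$. As long as no counter gate changes, the largest pointer of level $l$ at time $t+i$ is a clock of index $i+1$ for $i\le l$, and the constant for $i>l$. It therefore first repeats at time $t+l+2$.

At the levels below $k$ a repetition has no effect, because the gate with positive input is already on. So the first change of a counter gate occurs at time $t+k+3$, when $b_k$ becomes 1. No higher level changes at that time. If $k=0$, this is the next checkpoint.

If $k\ge1$, the gate of level $k-1$ that is on now has a negative input. Its alarm is the only active one, and the gate goes off at the next step. This activates the alarm of level $k-2$, and so on down to level 0. During this cascade the largest pointer of every counter gate changes at every step, so no counter gate comes on. At time $t+2k+3$ we have $b_{k-1}=\dots=b_0=0$, no alarm is active, and $b_0$ has just changed. This is a checkpoint.

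In both cases $\sum_kb_k2^k$ has increased by one, in at least three steps. By Lemma 2.1, Howard's method follows this history for at least $3(2^r-1)\ge2^r$ steps before the counter is full. None of the earlier policies is optimal, since in the absence of ties an optimal policy is never changed. The model has $2L=6r$ states, and each of its numbers has $O(r\log(2r))$ bits. ∎

REMARK 2.1. The example does not depend on transitions from a state to itself. Each waiting loop may be led through an extra state that returns at no cost. The test quantities do not change.

## APPENDIX

The first theorem is classical. See Veinott (1969) and Bertsekas and Tsitsiklis (1991) for one controller, and Shapley (1953) and Denardo (1967) for the contraction argument for games.

THEOREM A.1. *Under assumption 1, every strategy, including those that depend on the history, reaches $\partial$ in a finite expected number of transitions. For arbitrary real costs, the equation*
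$$v(x)=\min_d\{c(x,d)+p(x,d)v\},\qquad x\in X, \tag{A.1}$$
*has the unique solution $v_*$. This is the least expected total cost over all strategies. A policy is optimal if and only if it attains the minimum in every state. In a turn-based game, with the maximum taken in the states of the maximizer, the unique solution is the value of the game, and decisions attaining it form optimal strategies.*

Apply this with cost $-\tau$, or with cost $-1$ per intervention. It shows that no strategy has a larger expected time, or expected number of interventions, than the maximum over policies.

The next procedure is also known, cf. Chandrasekaran (1970), and Le (2026) for a related procedure for stopping games.

THEOREM A.2. *The vector $Uv$ and a greedy policy can be computed by solving at most $n+1$ linear systems of order at most $n$. In a game, $(n+1)^2$ systems suffice.*

PROOF. Let $b(x)$ be the inner minimum in (1.2). Begin with the set $S$ of all states that have an intervention. Compute the cost $w_S$ of stopping on $S$ at cost $b$. Remove from $S$ all states outside $A_0$ with $c(x,0)+p(x,0)w_S<b(x)$, and repeat.

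The one-step operator of the new set maps $w_S$ to a vector that is at most $w_S$. Hence the successive vectors $w_S$ decrease. In particular, $w_S\le b$ remains true in every removed state. When no state is removed, $w_S$ therefore solves (1.2). This happens after at most $n+1$ evaluations.

In a game, apply the same procedure to the states of the minimizer. Now $w_S$ is the value of the maximizer's best reply to $S$. It is found by the first part of the proof with the signs reversed. ∎
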